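# FedSweep: What Every Local-Step Schedule Can Achieve in Cross-Silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing power-aware schedulers such as FedCompass decide how many local steps each client takes and when. We study what accuracy such a schedule permits when clients run ordinary gradient descent, replies have finite precision, and the server is unrestricted. For every asynchronous schedule, we bound the minimax error on quadratic losses above and below in terms of its number of *sweeps*: time intervals that contain enough runs at every scale of length. When client Hessians are close, this determines the optimal training time up to logarithms. The upper bound is attained by a new server, FedSweep. For any level of heterogeneity, we also determine the round complexity of a common menu of step counts, which is governed by the menu's largest multiplicative gap. Three consequences follow for condition number $\kappa$. Constant or decreasing schedules need $\tilde\Omega(\sqrt\kappa)$ rounds to reach high accuracy under every server. A window $[Q_{\min},Q_{\max}]$ helps only through the ratio $Q_{\max}/Q_{\min}$. With $k$ distinct step counts and close Hessians, $\tilde\Theta(\kappa^{1/(2k)})$ rounds are necessary and sufficient.

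## 1 Introduction

In federated learning (FL), $m\ge2$ clients jointly minimize $F(w)=\sum_i p_iF_i(w)$, where the weights $p_i>0$ sum to one. The standard client is that of FedAvg (McMahan et al., 2017). It receives a model, takes $Q$ gradient steps on its own loss, and returns the result. Many synchronous and asynchronous methods share this client and differ only in the server's rule and in the choice of $Q$.

FedCompass (Li et al., 2024) turns $Q$ into a scheduling decision. It picks each client's count from a window $[Q_{\min},Q_{\max}]$ so that devices of unequal speed finish together. With stable speeds it settles on one fixed count per client. This removes waiting, but leaves open whether the assigned work is useful. Unequal counts bias plain averaging (Wang et al., 2020), and long runs drift toward local minimizers. An analysis of one server rule cannot tell whether such failures are due to the rule or to the schedule.

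This paper asks what the best server can achieve on a given schedule, and which schedules are therefore worth running. Let $\mu$ and $L$ be the curvature bounds, let $\kappa=L/\mu$, and let $\delta$ bound the dissimilarity of the client Hessians. The contributions are:

- **A criterion for every schedule** (Theorem 1). High accuracy requires repeated sweeps, and repeated sweeps suffice. Step counts, timing and order may be arbitrary for each client.
- **A gap law for menus of step counts** (Theorems 2 and 3). The optimal number of rounds is $\tilde\Theta(\sqrt{\Gamma}+\sqrt{\delta/\mu})$, where $\Gamma$ is the largest ratio between consecutive available run lengths.
- **Design rules for schedulers** (Corollary 1). These cover fixed and decaying assignments, windows, unequal devices and wall-clock time.

The upper bounds concern quadratic losses and, in Theorem 3, losses whose Hessians vary by a bounded factor. The lower bounds apply to any class that contains the quadratics.

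## 2 Related Work

**Local Steps and Server Optimizers.** Charles & Konečný (2021) and Wang (2026) describe how local steps improve conditioning while moving the fixed point. Patel et al. (2026) give nearly tight rates for Local SGD under Hessian similarity. Khaled et al. (2025) analyze server acceleration with identical clients. Proposed remedies for the error caused by local steps include decreasing their number (Wang & Joshi, 2019), normalization (Wang et al., 2020), and extrapolation across two learning rates (Mangold et al., 2025). Pasechnyuk-Vilensky & Takáč (2026) optimize aggregation weights for unequal counts. These works study particular servers. Our lower bounds cover all servers and depend on the schedule.

**Optimal Distributed Methods.** Arjevani & Shamir (2015) prove a $\sqrt{\delta/\mu}$ round lower bound. Kovalev et al. (2022) attain it by solving modified local problems; DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020) also modify the local computation. Tyurin & Richtárik (2023) and Maranjyan & Richtárik (2025) determine time complexities for unequal workers that return stochastic gradients. These models do not restrict the lengths of local runs.

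**Borrowed Techniques.** Sachdeva & Vishnoi (2014) express inverses as sums of exponentials and approximate powers by Chebyshev polynomials. The random-walk identity behind that approximation goes back to Carne (1985). Our menu preconditioner combines the multilevel form of Bramble et al. (1990) with the averaged local inverses of DANE. The lower bounds use chain functions (Nesterov, 2004), alternating links (Arjevani & Shamir, 2015) and random rotations (Woodworth et al., 2018). To our knowledge, the sweep criterion, the gap law, and the schedule-dependent hard instances are new.

## 3 Proposed Method: FedSweep

### 3.1 Calls, Schedules, and Sweeps

In a *call*, the server sends a point $w$ of its choice to client $i$. The client returns $\mathrm{GD}_i^Q(w)$, the result of $Q\ge1$ gradient steps with learning rate $\eta\le1/L$. The *horizon* of the call is $s=\eta Q$. The call is *short* if $s\le1/(16L)$.

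A *schedule* is a finite list of calls, each with a client, a step count, a dispatch time and a later arrival time. Each client runs one call at a time. The schedule is known to the server and does not depend on the losses. A *chain* is a sequence of calls, possibly on different clients, each dispatched no earlier than the previous one arrives.

A call damps a direction of curvature $\lambda$ by about $e^{-\lambda s}$. If $\lambda s$ is large, that direction is erased from the reply. Otherwise, momentum lets successive calls accumulate progress in proportion to $\sqrt s$. We therefore define the *gain* of a call at $\lambda$ as $\sqrt{\lambda(s+1/L)}$.

**Definition 1.** For $K>0$, a closed time interval is a *$K$-sweep* if the calls lying inside it satisfy:

- **(S1)** Every client has at least $K$ calls with $KLs\le1$.
- **(S2)** For every $\lambda\in[\mu,L]$, some chain of calls with $K\lambda s\le1$ has total gain at least $K$ at $\lambda$.

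Let $\xi$ be the relative precision of the replies (Assumption 3), and put $b=\ln(1/\xi)$. A sweep is *strong* if $K=b^6$ and *weak* if $K=1/(4b)$. Let $N_{\rm strong}$ and $N_{\rm weak}$ be the largest numbers of such sweeps with disjoint interiors.

### 3.2 FedSweep: A Server for an Arbitrary Schedule

Let $A$ be the Hessian of $F$ and $G=I-\eta A$. Then $q_*$ steps of centralized gradient descent move $w$ to $w-\Delta$, where

$$\Delta=\eta\sum_{0\le k<q_*}G^kg,\qquad g=\nabla F(w).\tag{1}$$

FedSweep reconstructs this long step from whatever calls the schedule offers. The value of $q_*$ is set in Appendix B.1.

**Algorithm 1 (FedSweep).** Start from $w=0$. For each successive pair of strong sweeps:

1. In the first sweep, recover $g$ from the short calls (Lemma 2).
2. Split the sum (1) into dyadic blocks of $k$.
3. In the second sweep, compute each block on its own chain of calls (Lemma 3).
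4. Subtract the sum of the blocks from $w$.

The blocks do not depend on one another, so long and short calls may come in any order within a sweep.

## 4 Convergence Analysis

Throughout, $C$ and $c$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $b$. Put $p=\min_ip_i$ and $P=\kappa L/(p\delta)$. The server knows the parameters below, and the dimension is unrestricted.

**Assumption 1.** *Quadratic losses.* $F_i(w)=\frac12(w-w_i^*)^\top A_i(w-w_i^*)$, with $\mu I\preceq A_i\preceq LI$ and $\kappa\ge2$. All $w_i^*$ and the minimizer $w^*$ of $F$ have norm at most $B$.

**Assumption 2.** *Hessian similarity.* With $A=\sum_ip_iA_i$, we have $\|A_i-A\|\le\delta$, where $0<\delta\le L$.

**Assumption 3.** *Finite precision.* A reply may be any point within $\xi(B+\|w\|)$ of $\mathrm{GD}_i^Q(w)$. Here $0<\xi\le(\eta L/P)^{C_0}$ for a large absolute constant $C_0$.

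Assumption 3 asks for logarithmically many bits of precision. The lower bounds need only $0<\xi\le1/16$.

The *minimax error* $\mathcal E$ of a schedule is the infimum of those $\epsilon$ for which some randomized server achieves $\|\hat w-w^*\|\le\epsilon$ with probability at least $1/2$, on every instance and for all admissible replies.

**Theorem 1 (every schedule).** *Under Assumptions 1–3, every schedule satisfies*

$$P^{-C(N_{\rm weak}+1)}\;\le\;\frac{\mathcal E}{B}\;\le\;C\sqrt\kappa\,\Big(1+\frac{\mu}{b^6\delta}\Big)^{-\lfloor N_{\rm strong}/2\rfloor}+\sqrt\xi .$$

*FedSweep attains the upper bound. The lower bound holds even if each call has its own learning rate in $(0,1/L]$.*

Next, suppose that in each round the server may give client $i$ any count from a *menu* $\mathcal Q_i$, chosen adaptively. Let $\mathcal S=\bigcup_i\eta\mathcal Q_i$ be the set of available horizons. The *gap* $\Gamma$ is the largest ratio between consecutive elements of

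$$\{1/L\}\cup\big(\mathcal S\cap[1/L,1/\mu]\big)\cup\{1/\mu\}.$$

From here on, assume $\max_ip_i\le2/3$. Fix a target accuracy with $\xi^{1/4}\le\epsilon/B\le P^{-C_1}$, where $C_1$ is a large absolute constant and $C_0\ge4C_1$.

**Theorem 2 (menus).** *Under Assumptions 1–3:*

*(a) Every server needs $\tilde\Omega(\sqrt\Gamma+\sqrt{\delta/\mu})$ rounds. If some client's menu has no horizon at most $4b/L$, no number of rounds suffices.*

*(b) If all clients share a menu that includes a short call, then $\tilde O(\sqrt\Gamma+\sqrt{\delta/\mu})$ rounds suffice.*

*(c) If the menus differ, each includes a short call, and no horizon lies in $(1/\delta,1/\mu]$, then $\tilde O(\sqrt{\beta\Gamma})$ rounds suffice, where $\beta=\min\{1/p,\,1+\delta/\mu\}$.*

**Theorem 3 (beyond quadratics).** *Let each $F_i$ be $\mu$-strongly convex and $L$-smooth with an $M$-Lipschitz Hessian, and let all minimizers have norm at most $B$. Suppose that $A_i\preceq\nabla^2F_i(w)\preceq\chi A_i$ for all $w$, with matrices $A_i$ satisfying Assumption 2. Let Assumption 3 hold, and also $\xi\le(1+MB/\mu)^{-C_0}$. Then any common menu containing $Q=1$ allows accuracy $\epsilon$ in $\tilde O\big(\chi(\sqrt\Gamma+\sqrt{\delta/\mu})\big)$ rounds.*

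By Theorem 2(a), this is optimal up to logarithms for constant $\chi$. It covers regularized generalized linear models whose scalar loss has a Lipschitz second derivative with values in $[1,\chi]$.

**Corollary 1.** *Under Assumptions 1–3, with $\eta$ chosen optimally in (b)–(e):*

*(a) If no client's horizon ever increases, reaching accuracy $\epsilon$ requires a chain of at least $\sqrt\kappa/(9b^{3/2})$ calls.*

*(b) The window $[Q_{\min},Q_{\max}]$ has round complexity $\tilde\Theta\big(\sqrt{1+\kappa Q_{\min}/Q_{\max}+\delta/\mu}\big)$.*

*(c) The best common menu of $k$ counts has round complexity $\tilde\Theta(\kappa^{1/(2k)}+\sqrt{\delta/\mu})$.*

*(d) Let $\delta\le\mu$ and $\mathcal Q_i=\{1,Q_i\}$. Equal counts $Q_i$ need $\tilde\Omega(\kappa^{1/4})$ rounds. Geometrically spaced counts allow $\tilde O(\kappa^{1/(2m+2)})$.*

*(e) Let $\delta\le\mu$, and let a call take time $t_{\rm com}+t_iQ$ on client $i$. The optimal time over all schedules is*

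$$\tilde\Theta\Big(t_{\rm com}+t_{\max}+\sqrt{\kappa\,t_{\min}(t_{\rm com}+t_{\min})}\Big).$$

The proofs are in Appendices A–D.

**Sharpness of the Criterion.** Suppose that in each weak sweep, every client has a call with $b^6Ls\le1$. Then any $\lceil b^{11}\rceil$ consecutive weak sweeps form a strong one (Appendix D). For $\delta\le\mu$, one weak sweep is thus necessary and polylogarithmically many suffice. When $\delta\gg\mu$, the two sides of Theorem 1 do not match. Theorem 2(a,b) is tight in that regime too, but lets the server choose the order of the calls.

**Effect of the Schedule.** Corollary 1(a) covers constant local steps, decaying local steps, decaying client learning rates, and the equilibrium assignment of FedCompass. At high accuracy, none of these beats the $\sqrt\kappa$ rounds of accelerated gradient descent by more than logarithmic factors, whatever the server does. To do better, the scheduler must return to long runs after short ones.

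**Effect of Device Heterogeneity.** Every client must make short runs, but the longer scales may be shared among clients. In Corollary 1(d), a single round with unequal counts supplies a whole multilevel preconditioner. Each result is weighted in proportion to its step count, whereas normalized averaging divides by that count.

## 5 Conclusion

For clients that run plain gradient descent, the value of a schedule at high accuracy depends on which scales of run length it covers and how often it revisits them. This yields optimal round counts for windows and common menus, and optimal wall-clock time for similar clients on unequal devices. Three questions remain open: a tight criterion for arbitrary schedules when $\delta\gg\mu$, optimal dependence on sampling noise, and nonconvex losses. The lower bounds use $\xi>0$, and we make no claim about exact arithmetic.

## A Detailed Implementation of FedSweep

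Write $G_i=I-\eta A_i$, so that $\mathrm{GD}_i^Q(w)=w_i^*+G_i^Q(w-w_i^*)$. Assumption 3 makes $b$ large and gives $\ln(1/(\eta\mu))\le b$ and $3\xi\le\eta\delta$.

Given $v\ne0$, the server can send $w=\Omega v$ with $\|w\|=B/\xi$ and divide the reply by $\Omega$. This yields $G_i^Qv$ within $3\xi\|v\|$. Also,

$$G_i^Q-G^Q=\eta\sum_{k<Q}G_i^{Q-1-k}(A-A_i)G^k.\tag{2}$$

Hence one call to any client yields $G^Qv$ within $2s\delta\|v\|$.

Let $T_k$ denote the Chebyshev polynomials.

**Lemma 1.** *Let $0<\rho\le1$, and let $n\ge0$ and $D\ge2b\sqrt{1+n\rho}$ be integers. Some convex combination of $T_k(1-2x)$, $k\le D$, is within $\xi/2$ of $(1-\rho x)^n$ on $[0,1]$.*

*If $Y$ is symmetric with $\|Y\|\le1$, and each product with $Y$ has error at most $\varepsilon$, then the three-term recurrence computes $T_k(Y)v$ within $2k^2\varepsilon$.*

*Proof of Lemma 1.* Let $X$ be a sum of $n$ independent steps, equal to $\pm1$ with probability $\rho/4$ each and to $0$ otherwise. Substituting $1-2x=\cos\varphi$ gives $(1-\rho x)^n=\mathbb E\,T_{|X|}(1-2x)$. For $\theta=(1+n\rho)^{-1/2}$,

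$$\Pr(|X|>D)\le2e^{-\theta D+n\rho\theta^2/2}\le4\xi^2.$$

Conditioning on $|X|\le D$ changes the expectation by at most $8\xi^2\le\xi/2$.

For the second claim, an error made $l$ steps earlier is multiplied by the second-kind Chebyshev polynomial of degree $l$ in $Y$. Its norm is at most $l+1$. ∎

**Lemma 2 (short calls).** *Let $n=\lceil2b\rceil$.*

*(a) Any $n$ short calls to client $i$ yield $\nabla F_i(w)$ within $C\xi(B+\|w\|)/\eta$.*

*(b) If $\delta\le L/4$, any chain of $n$ short calls yields $f(A)v$ within $C(\delta/L)\|f\|\|v\|$, for all real polynomials $f$ at once. Here $\|f\|$ is the maximum modulus on the complex disc $|a|\le8L$.*

*Proof of Lemma 2.* For the $r$th call, put $h_r(a)=(1-(1-\eta a)^{Q_r})/s_r$. On the disc we have $s_r|a|\le1/2$, so the binomial expansion gives $|h_r(a)/a-1|\le1/2$.

Set $f_0=f$ and $f_r=(f_{r-1}-f_{r-1}(0))/h_r$. These functions are analytic on the disc. Since $|h_r|\ge4L$ on its boundary, $\|f_r\|\le(2L)^{-r}\|f\|$. By construction,

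$$f=\sum_{0\le r<n}f_r(0)\,h_1\cdots h_r+f_n\,h_1\cdots h_n.$$

On $[0,L]$ we have $0\le h_r\le L$. So the remainder is at most $2^{-n}\|f\|\le\xi\|f\|$, and the normalized product $L^{-r}h_1\cdots h_r$ has coefficient at most $2^{-r}\|f\|$ in absolute value.

For (b), call $r$ applies $h_r(A)/L$ with error at most $2\delta/L$ times the norm of its input. The $r$th normalized product therefore has error at most $((1+2\delta/L)^r-1)\|v\|$. Summing against $2^{-r}\|f\|$ proves the claim.

For (a), take $f(a)=a$ and use $A_i$ in place of $A$. The first call, started at $w$, gives $h_1(A_i)(w-w_i^*)=(w-\mathrm{GD}_i^{Q_1}(w))/s_1$ within $\xi(B+\|w\|)/\eta$. Later calls apply $h_r(A_i)/L$ with error factor $3\xi/(\eta L)$. The same summation applies. ∎

We divide calls into *classes*, each with a *unit* $\bar q$. The short calls form one class. Its unit is $q_0$, the largest power of two with $\eta q_0\le1/L$. The other calls are grouped by dyadic ranges $(s,2s]$ of horizons, with $s\ge1/(16L)$. The unit of such a class is the least power of two with $\eta\bar q\ge8\lceil2b\rceil^2s$.

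**Lemma 3 (long runs from shorter ones).** *Let $q\ge\bar q$ be a power of two with $b^2\delta\eta q\le c$. Any chain of $Cb^3\sqrt{q/\bar q}$ calls from the class yields both $G^qv$ and $\frac1{2q}\sum_{k=q}^{3q-1}G^kv$ within $Cb^2\delta\eta q\|v\|$.*

*Proof of Lemma 3.* We first build a *unit step*: $O(b^2)$ calls yield every $G^kv$, $\bar q\le k\le2\bar q$, within $C\delta\eta\bar q\|v\|$. For short calls this is Lemma 2(b).

For a dyadic class, feed each output into the next call. This yields $G^{k_j}v$ within $C\delta\eta\bar q\|v\|$ at every partial sum $k_j\le2\bar q$ of the step counts. Put $n=\lceil2b\rceil$ and $J=[\bar q,2\bar q]$. Every point of $J$ is within $\bar q/(4n^2)$ of a node $k_j\in J$. By Markov's polynomial inequality, each polynomial $\pi$ of degree below $n$ satisfies $\max_J|\pi|\le2\max_{k_j\in J}|\pi(k_j)|$.

By duality, each $k\in J$ has weights $a_j$ with $\sum|a_j|\le2$ and $\pi(k)=\sum a_j\pi(k_j)$ for all such $\pi$. For $z\in(0,1]$, the Taylor polynomial of $k\mapsto z^k$ at the midpoint of $J$ has error at most

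$$|\ln z|^nz^{\bar q}(\bar q/2)^n/n!\le2^{-n}.$$

Hence $\|G^k-\sum a_jG^{k_j}\|\le3\xi$, which completes the unit step.

Now let $r=q/\bar q$ and $Z=G^{\bar q}$. Run the Chebyshev recurrence for $Y=2Z-I$ up to degree $D=O(b\sqrt r)$, using one unit step per product. By Lemma 1 and induction, all computed vectors have norm at most $2\|v\|$ and error at most $CD^2\delta\eta\bar q\|v\|$. Lemma 1 with $\rho=1$ then yields every $Z^lv$, $l\le3r$, to the stated accuracy. One more unit step gives the average, because

$$\sum_{k=q}^{3q-1}G^k=\Big(\sum_{k=\bar q}^{2\bar q-1}G^k\Big)\sum_{l=r-1}^{3r-2}Z^l.\qquad∎$$

## B Proof of Theorem 1

### B.1 Upper Bound

Fix a small absolute constant $c_1$. If $c_1/(b^3\delta)<2/L$, then $b^6\delta\ge L$. In that case FedSweep takes the step $w-g/L$, which contracts by $1-1/\kappa$ and so already has the required rate.

Otherwise, let $q_*$ be the largest power of two with

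$$\tau:=\eta q_*\le\min\{c_1/(b^3\delta),\;2b/\mu\}.$$

Then $q_*\ge2q_0$ and $\tau\ge1/L$. We show that one strong sweep computes $\Delta$ within $\theta\|\Delta\|$, where $\theta=Cb^3\delta\tau\le1/2$.

**Size of intermediate vectors.** Put $S=I-G^{q_*}$, so that $g=AS^{-1}\Delta$. For $a\in(0,L]$ we have $a/(1-(1-\eta a)^{q_*})\le a+1/\tau$ and $\eta a(1-\eta a)^k\le1/(k+1)$. Therefore

$$\|g\|\le2L\|\Delta\|,\qquad\|G^kg\|\le\frac{2\|\Delta\|}{\eta(k+1)}\quad(k<q_*).\tag{3}$$

**Computing the blocks.** Lemma 2(b) gives the part $k<2q_0$ of (1) within $C(\delta/L)\|\Delta\|$. The remaining blocks are $2q\le k<4q$ for $q=q_0,2q_0,\dots,q_*/4$. Fix one, and suppose that we have enough calls from a class with $\bar q\le q$.

First apply a unit step to $g$. This yields $G^{\bar q}g$ within $Cb^2\delta\|\Delta\|$. For short calls, that follows from the first bound in (3). For a dyadic class, (2) and (3) bound the error of the first call by $Cb\delta\|\Delta\|$. All later exact vectors have norm at most $2\|\Delta\|/s$, so each later call contributes $C\delta\|\Delta\|$.

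Next, use Lemma 3 to pass from $G^kg$ to $G^{2k}g$ for $k=\bar q,2\bar q,\dots,q/2$. While the input has norm at most $3\|\Delta\|/(\eta k)$, each stage adds error $Cb^2\delta\|\Delta\|$. There are $O(b)$ stages, so the accumulated error is $Cb^3\delta\|\Delta\|\le\|\Delta\|/\tau$. Together with (3), this preserves the bound on the input.

Finally, apply the average from Lemma 3 to the estimate of $G^qg$, and multiply by $2\eta q$. This gives the block within $Cb^3\delta\eta q\|\Delta\|$, using $Cb^3\sqrt{q/\bar q}$ calls in all. The errors of all blocks sum to at most $\theta\|\Delta\|$.

**Finding the calls.** For block $q$, let $\lambda$ be the point of $[\mu,L]$ nearest to $1/(\eta q)$. Then $1/2\le\lambda\eta q\le2b$. The chain given by (S2) has horizons at most $2\eta q/b^6$, so each of its $O(b)$ classes has $\bar q\le q$. A call in such a class has gain at most $C\sqrt{b\bar q/q}$. Some class therefore contains at least $cb^{9/2}\sqrt{q/\bar q}$ calls of the chain.

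Each block thus has $cb^{3/2}$ times as many candidate calls as it needs. By (S1), so does the initial part. Serve these $O(b)$ tasks in increasing order of need. Earlier tasks consume only $O(b)$ times the current need, so all tasks receive disjoint chains.

**Contraction.** Suppose first that $g$ is exact. Let $e=w-w^*$ and $\|e\|_S^2=e^\top Se$. Then $\Delta=Se$ and $S\preceq I$, so the computed step $\hat\Delta$ satisfies

$$\|e-\hat\Delta\|_S^2\le\|e\|_S^2-\|\Delta\|^2+\|\hat\Delta-\Delta\|^2\le\varrho^2\|e\|_S^2,$$

where $\varrho^2=1-(1-\theta^2)(1-e^{-\mu\tau})$. Put $x=\mu/(b^6\delta)$.

- If $2b/\mu$ attains the minimum defining $\tau$, then $\mu\tau\ge b$. Hence $\varrho\le\theta+\sqrt\xi\le\min\{3/4,1/(4x)\}\le1/(1+x)$.
- Otherwise $1-e^{-\mu\tau}\ge\mu\tau/(1+2b)\ge c\mu/(b^4\delta)$. Hence $\varrho^2\le1-2x\le(1+x)^{-2}$.

By Lemma 2(a), the computed gradient equals $A(w-\tilde w)$ for some $\tilde w$ within $C\xi(B+\|w\|)/(\eta\mu)$ of $w^*$. Applying the contraction around $\tilde w$ adds at most twice this amount per iteration. These additions accumulate by a factor at most $1+b^6\kappa$, also in the case of the step $g/L$. Since $S\succeq I/(1+\kappa)$, induction gives $\|w\|\le C\sqrt\kappa B$. Assumption 3 then bounds their total effect by $\sqrt\xi B$. ∎

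### B.2 Lower Bound

**Path instances.** Take nodes $1,\dots,n$ with masses $\nu_j\in[\mu,L/2]$, and links $(j,j+1)$. A link is either *shared*, with weight $L/8$ for every client, or *private*, with weight $\delta/8$ for its owners and $0$ for the others. Let $A_i$ be $\operatorname{diag}(\nu)$ plus client $i$'s weighted path Laplacian. Take local minimizers $x_i^*=\mu BA_i^{-1}e_1$. The global minimizer is $x^*=\mu BA^{-1}e_1$, and Assumptions 1 and 2 hold.

Let $\omega_j$ be the weight of link $(j,j+1)$ in $A$. Since $A$ is positive definite with nonpositive off-diagonal entries, $x^*\ge0$. The individual rows of $Ax^*=\mu Be_1$, and the sum of the rows beyond $j$, give

$$x_1^*\ge B/\kappa,\qquad x^*_{j+1}\ge\frac{\omega_j}{L}x_j^*,\qquad\omega_j(x_j^*-x_{j+1}^*)=\sum_{l>j}\nu_lx_l^*.\tag{4}$$

In particular, $x_j^*$ is nonincreasing in $j$.

Let $\Pi_\ell$ project onto the first $\ell$ coordinates. A pair of labels $\ell\le\ell'$ is *valid* for a call if $\|(I-\Pi_{\ell'})G_i^Q\Pi_\ell\|\le\xi/2$. Consider the connected component of node $\ell$ in client $i$'s path. Each of the following choices is valid:

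- **(R1)** $\ell'$ is the last node of that component, since $G_i^Q$ is block diagonal.
- **(R2)** $\ell'=\ell$, if all masses in the component are at least $2b/s$. On that block, $\|G_i^Q\|\le\xi^2$.
- **(R3)** $\ell'=\ell+\lceil2b\sqrt{1+sL}\rceil$. This follows from Lemma 1 with $\rho=\eta L$, because $A_i$ is tridiagonal.

**Lemma 4 (hiding).** *Consider a server that makes a bounded number of calls, and a path instance with all $x_i^*$ supported on $\{1,2\}$. Suppose that each call receives valid labels at dispatch, determined by the calls made so far. Suppose also that $\ell\ge2$, and that $\ell$ is at least the label $\ell'$ of every call that has already arrived. If always $\ell'<n$, then on some admissible instance the server's error is at least $x_n^*/2$ with probability at least $3/4$.*

*Proof of Lemma 4.* Draw a uniformly random $U\in\mathbb R^{d\times n}$ with orthonormal columns. Use the Hessians $UA_iU^\top+\mu(I-UU^\top)$ and minimizers $Ux_i^*$. Answer a query $w$ with

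$$U\Pi_{\ell'}\mathrm{GD}_i^Q(\Pi_\ell U^\top w)+(1-\eta\mu)^Q(w-U\Pi_\ell U^\top w),$$

where $\mathrm{GD}_i^Q$ refers to the path instance. This answer uses only the first $\ell'$ columns of $U$. It differs from the exact reply by at most $\|z\|+\frac\xi2(B+\|w\|)$, where $z=(I-\Pi_\ell)U^\top w$.

Fix the server's randomness. The event $\{\ell=l\}$, and the query on that event, are determined by the first $l$ columns. Given those, the remaining columns are uniform in their orthogonal complement. So the conditional expectation of $\|z\|^2$ is at most $n\|w\|^2/(d-n)$. By Markov's inequality and a union bound, all answers are admissible with probability tending to one as $d\to\infty$. Whenever an answer is not admissible, the adversary gives the exact reply instead.

Under the displayed answers, the output $\hat w$ depends only on the first $n-1$ columns. So does $v=\hat w-U\Pi_{n-1}x^*$. With probability tending to one, $\langle v,Ue_n\rangle\le\|v\|/2$, and then $\|v-x_n^*Ue_n\|\ge x_n^*/2$. Averaging over $U$ gives a fixed instance. ∎

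**The instance for a given schedule.** Let $t_0$ be the start time. Let $t_k$ be the first time at which $[t_{k-1},t_k]$ is a weak sweep. This stops after $N\le N_{\rm weak}$ steps, and we put $t_{N+1}=\infty$. Let $\mathcal C_k$ be the calls dispatched at or after $t_{k-1}$ that arrive strictly before $t_k$. Each of $\mathcal C_1,\dots,\mathcal C_{N+1}$ violates (S1) or (S2).

We build a path with one stage for each $\mathcal C_k$. Stage $k$ runs from node $u_k$ to node $u_{k+1}$, with $u_1=1$ and $u_{N+2}=n$. Masses are $L/2$ unless stated otherwise. The stage begins with a link private to client 1, followed by a link private to client 2. It continues from node $u_k+2$ with one of two obstacles.

- *Client obstacle.* If some client $i$ has no call in $\mathcal C_k$ with $sL\le4b$, add one link private to $i$.
- *Scale obstacle.* Otherwise (S2) fails at some $\lambda$. Add $n_k=\lceil\sqrt{L/\lambda}\rceil$ shared links, and give the interior nodes mass $\min\{\lambda,L/2\}$.

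**The labels.** For a call dispatched in $[t_{k-1},t_k)$, let $\ell$ be the maximum of $u_k+2$ and all labels $\ell'$ that have arrived. We show by induction on dispatch time that $\ell<u_{k+1}$ and $\ell'\le u_{k+1}+1$, and that $\ell'<u_{k+1}$ for calls in $\mathcal C_k$.

Calls from earlier periods have $\ell'\le u_k+1$, so only calls in $\mathcal C_k$ can raise $\ell$ above $u_k+2$. No client owns both opening links of a stage. The component of $\ell$ therefore lies in $[u_k+1,u_{k+1}+1]$, and (R1) handles all calls outside $\mathcal C_k$.

At a client obstacle, calls in $\mathcal C_k$ have $\ell'=\ell$. This follows from (R2) for client $i$ and from (R1) for the others.

At a scale obstacle, calls with $s\lambda>4b$ have $\ell'=\ell$ by (R2). By (R3), any other call raises the label by at most $3b\sqrt{L/\lambda}$ times its gain. Increases accumulate only along chains, and each such chain has total gain below $1/(4b)$. The total increase is therefore below $n_k$. This completes the induction, and shows that all labels are below $n$.

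**The last coordinate.** By (4), crossing a private link shrinks $x_j^*$ by a factor at most $8L/(p\delta)$. Inside a scale obstacle ending at $u=u_{k+1}$, (4) gives

$$\tfrac L8(x_j^*-x^*_{j+1})\le Lx_u^*+\lambda n_kx^*_{j+1}.$$

Since $\lambda n_k^2\le4L$, we get $x_j^*\le(1+32/n_k)x_{j+1}^*+8x_u^*$. The whole obstacle thus loses a factor at most $Cn_k\le C\sqrt\kappa$. Hence $x_n^*\ge BP^{-C(N+1)}$, and Lemma 4 finishes the proof. The learning rate entered only through $\eta\le1/L$ and the horizon of each call, so it may vary between calls. ∎

## C Proofs of Theorems 2 and 3

*Proof of Theorem 2(a).* Lemma 4 allows adaptively chosen counts, so it suffices to give instances that depend only on the menus.

If some client has only horizons above $4b/L$, use a single stage with that client's obstacle. No call crosses it.

Next, let $s'$ and $s''=\Gamma s'$ attain the gap. We may assume $\Gamma\ge4b$, since at least one round is always needed. Use a single stage with a scale obstacle at $\lambda=4b/s''\in[\mu,L]$. Calls with $s\ge s''$ make no progress, by (R2). All others have $s\le s'$ and advance by at most $3b\sqrt{2s'L}$, by (R3). Crossing therefore takes at least $c\sqrt\Gamma/b^{3/2}$ rounds.

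Finally, for $\delta\ge\mu$ we adapt the instance of Arjevani & Shamir (2015). Split the clients into two groups, each of weight at least $1/3$. Take $n=\lceil\sqrt{\delta/\mu}\rceil+2$ nodes of mass $\mu$, with links owned alternately by the two groups. By (R1), each round advances the label by at most one. By (4), $x_j^*\le(1+24\mu n/\delta)x_{j+1}^*$, so $x_n^*\ge cB/\kappa$.

In all three cases $x_n^*\ge BP^{-C}>2\epsilon$, and Lemma 4 applies. ∎

The upper bounds use an inexact form of the acceleration of Beck & Teboulle (2009).

**Lemma 5.** *Let $\Phi$ be $\sigma$-strongly convex in a Hilbert norm, with minimizer $x^*$. Suppose that for each $x$ one can compute, within $\varepsilon$, a point $y$ with*

$$2\gamma(\Phi(y)-\Phi(u))\le\|x-u\|^2-\|y-u\|^2\quad\text{for all }u.\tag{5}$$

*Then $n=\lceil4/\sqrt{\gamma\sigma}\rceil$ evaluations turn any $z_0$ into a point within $\frac12\|z_0-x^*\|+Cn^2\varepsilon$ of $x^*$.*

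*Proof of Lemma 5.* Let $a_k=(k+1)/2$ and $\hat y_0=y_0=z_0$. Query $x_k=((a_k-1)\hat y_{k-1}+z_{k-1})/a_k$. Let $\hat y_k$ be the computed value of $y_k$, and put $z_k=a_k\hat y_k-(a_k-1)\hat y_{k-1}$.

Apply (5) with $u=((a_k-1)y_{k-1}+x^*)/a_k$ and multiply by $a_k^2$. The vectors $a_k(x_k-u)$ and $a_k(y_k-u)$ are within $2a_k\varepsilon$ of $z_{k-1}-x^*$ and $z_k-x^*$, respectively. Define $V_0=\|z_0-x^*\|$ and, for $k\ge1$,

$$V_k^2=2\gamma a_k^2(\Phi(y_k)-\Phi(x^*))+\|z_k-x^*\|^2.$$

Convexity, $a_1=1$ and $a_k(a_k-1)\le a_{k-1}^2$ give $V_k\le V_{k-1}+4a_k\varepsilon$. Strong convexity gives $\|y_n-x^*\|\le V_n/(a_n\sqrt{\gamma\sigma})\le V_n/2$. ∎

A gradient step of size $\gamma$ on a convex $(1/\gamma)$-smooth function satisfies (5).

*Proof of Theorem 2(b,c).* Set $s_0=1/L$. Let $s_{j+1}$ be the least element of $\mathcal S\cap[2s_j,1/\mu]$, as long as one exists. This gives $s_0,\dots,s_k$ with

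$$k=O(b),\qquad s_{j+1}\le2\Gamma s_j,\qquad1/\mu\le2\Gamma s_k.$$

Write $Q_j=s_j/\eta$ for $j\ge1$. We construct a matrix $W$ that can be applied in $k$ rounds and satisfies

$$A^{-1}/\Lambda\preceq W\preceq2(k+1)A^{-1}.\tag{6}$$

*Common menu.* Put $W=\sum_ip_i\phi(A_i)$, where

$$\phi(a)=\frac1L+\sum_{j=1}^k\min\{s_j,1/\delta\}(1-\eta a)^{Q_j}.$$

Each term is at most $2/(a+\delta)$, and $A_i+\delta I\succeq A$. This proves the upper bound in (6).

For $a\in[\mu,L]$, take the largest $j$ with $s_ja\le1/2$, or $j=0$ if there is none. Then $s_ja\ge1/(4\Gamma)$. By Bernoulli's inequality, that term alone gives $a\phi(a)\ge1/\Lambda$ with $\Lambda=8\Gamma+2\delta/\mu$. Operator convexity of the inverse gives $\sum p_iA_i^{-1}\succeq A^{-1}$, which proves the lower bound.

*Different menus.* Let client $i(j)$ have $Q_j$ in its menu. Put $W_0=I$, $W_j=G_{i(j)}^{Q_j}$ and $W=\sum_{j=0}^ks_jW_j$. Since $s_j\le1/\delta$, the upper bound in (6) follows as before.

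Given $v$, set $r_k=v$ and $r_{j-1}=(I-W_j)r_j$. Then $v=\sum_jW_jr_j$, so Cauchy–Schwarz gives

$$v^\top W^{-1}v\le\sum_{j=0}^k\|r_j\|^2/s_j.$$

Let $E_j=r_j^\top A_{i(j)}r_j$ for $j\ge1$. Since $(I-W_j)^2\preceq s_jA_{i(j)}$, we have $\|r_{j-1}\|^2\le s_jE_j$. The matrix $I-W_j$ is a contraction that commutes with $A_{i(j)}$. So for $j\ge2$,

$$E_{j-1}\le E_j+2\delta\|r_{j-1}\|^2\le(1+2\delta s_j)E_j.$$

Now $\sum s_j\le2/\delta$ and $A_i\preceq\beta A$, so $E_j\le e^4\beta\,v^\top Av$. Also $\|r_k\|^2/s_k\le2\Gamma v^\top Av$. Thus (6) holds with $\Lambda=Cb\beta\Gamma$.

*The iteration.* In the norm defined by $W^{-1}$, (6) makes $F$ both $(1/\Lambda)$-strongly convex and $2(k+1)$-smooth. Apply Lemma 5 with $y=x-W\nabla F(x)/(2k+2)$, and restart it $O(b)$ times. Each evaluation takes $O(b)$ rounds, by Lemma 2(a). The total is $\tilde O(\sqrt\Lambda)$ rounds.

Converting between norms costs a factor polynomial in $P$ and $b$. By induction, all iterates have norm at most such a factor times $B$. The final error is therefore at most $(bP/(\eta L))^C\xi B\le\epsilon$. ∎

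*Proof of Theorem 3.* Use the same $s_j$ and $\phi$. Calls with $Q=1$ give gradients directly. Below, $Z$ denotes a factor polynomial in $b$, $P$, $1/(\eta L)$ and $1+MB/\mu$.

Sum (5) over the steps of a call and use that $F_i$ decreases along them. This shows that $y=\mathrm{GD}_i^{Q_k}(x)$ satisfies (5) for $F_i$ with $\gamma=s_k$. If $k=0$, use a gradient step of size $1/L$ instead. Restarting Lemma 5 on all clients in parallel locates every $w_i^*$ within $Z\xi B$ in $\tilde O(\sqrt\Gamma)$ rounds.

Let $H_i=\nabla^2F_i(w_i^*)$. Start a call at the estimate of $w_i^*$ plus a multiple of $v$ of norm $\sqrt\xi B$. The run stays within $2\sqrt\xi B$ of $w_i^*$, where the Hessian is within $2M\sqrt\xi B$ of $H_i$. Subtract the estimate from the reply and rescale. Telescoping as in (2) shows that this yields $(I-\eta H_i)^{Q_j}v$ within $Z\sqrt\xi\|v\|$.

The server can therefore apply $W=\sum_ip_i\phi(H_i)$. Since $A_i\preceq H_i\preceq\chi A_i$, the common-menu argument gives (6) with $\Lambda=\chi(8\Gamma+2\delta/\mu)$. Since $A\preceq\nabla^2F\preceq\chi A$, the condition number of $F$ in the $W^{-1}$ norm is at most $2(k+1)\chi\Lambda$. Restarting Lemma 5 reaches error $Z\sqrt\xi B\le\epsilon$ in the stated number of rounds. ∎

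## D Proof of Corollary 1

**(a)** By Theorem 1, two weak sweeps are needed. After the first, every call has $sL\le4b$, and so has gain at most $\sqrt{(4b+1)/\kappa}$ at $\lambda=\mu$. Condition (S2) for the second sweep gives the bound.

**(b)** By Theorem 2(a), we need $\eta Q_{\min}\le4b/L$. This forces $\Gamma\ge\kappa Q_{\min}/(4bQ_{\max})$. The choice $\eta=1/(16LQ_{\min})$ gives $\Gamma=O(1+\kappa Q_{\min}/Q_{\max})$.

**(c)** One horizon must be at most $4b/L$. The others cut $[4b/L,1/\mu]$ into at most $k$ pieces, so $\Gamma\ge(\kappa/(4b))^{1/k}$. With $\eta=1/(16L)$, the counts $1$ and $\lceil16\kappa^{j/k}\rceil$ for $1\le j<k$ give $\Gamma=O(\kappa^{1/k})$.

**(d)** For equal counts, apply (c) with $k=2$. For unequal counts, distribute the menu from (c) with $k=m+1$ among the clients. Theorem 2(c) applies with $\beta\le2$.

**(e)** A weak sweep is necessary, and (S1) takes time at least $t_{\rm com}+t_{\max}$. A call has gain at most $\sqrt{2Q/\kappa}$ at $\mu$. It lasts at least $t_{\rm com}+t_{\min}Q\ge\sqrt{Qt_{\min}(t_{\rm com}+t_{\min})}$. Condition (S2) then gives the remaining term.

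For the upper bound, let $K=b^6$, $\eta=1/(KL)$ and $\bar Q=\min\{\kappa,1+t_{\rm com}/t_{\min}\}$. Give every client $\lceil K\rceil$ single-step calls. Give the fastest client $\lceil2K^{3/2}\sqrt{\kappa/\bar Q}\rceil$ calls for each power of two $Q\le\bar Q$.

For a given $\lambda$, take the largest such $Q$ with $Q\le L/\lambda$. Its calls satisfy $K\lambda s\le1$ and have gain at least $\sqrt{\bar Q/(2K\kappa)}$. These calls therefore form a strong sweep, of the claimed duration up to logarithms. By Theorem 1, $O(b^7)$ repetitions suffice. ∎

**Weak and strong sweeps.** We finally verify the sharpness remark of Section 4. Let $K=b^6$. If $4bK\lambda\le L$, apply the weak form of (S2) at $4bK\lambda$. It gives a chain with $K\lambda s\le1$ whose gain at $\lambda$ is at least $(4b)^{-3/2}K^{-1/2}$. If $4bK\lambda>L$, a single call with $KLs\le1$ has at least that gain. Concatenating $\lceil b^{11}\rceil$ weak sweeps therefore gives the strong form of (S2). The strong form of (S1) holds by the hypothesis of the remark.
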